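\documentclass{amsart}
\usepackage{amsmath,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\diag}{diag}

\title{Optimal branching in algorithms of Gram-Schmidt type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We count the equality tests that a deterministic algorithm needs to find an orthogonal decomposition of a $d$-dimensional, possibly singular, symmetric, alternating, or Hermitian form over a finite-dimensional division algebra of characteristic not $2$. Exactly four behaviors occur, depending on the ground field. The minimum is $\binom d2$ or $\binom d2+1$ over algebraically closed fields, $2\log_2 d+O(1)$ over a class of fields containing $\mathbb R$, zero over finite fields, and $\log_2 d$ rounded up or down over all other fields, such as $\mathbb Q$. For symmetric forms it is exactly $\binom d2+1$ over $\CC$ and exactly $\lceil\log_2 d\rceil$ over $\mathbb Q$. The lower bounds allow unlimited arithmetic. The upper bounds over infinite fields use polynomially many ring operations.
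\end{abstract}

\maketitle

%--------------------
\section{Introduction}

When a form is not definite, orthogonalization has to look for nonzero pivots, and so it branches. We ask how much of that branching is unavoidable.

Let $\Delta$ be a division ring, let $\sigma$ be an anti-automorphism with $\sigma^2=1$, and let $s=\pm1$. Write $X^*=X^{\sigma t}$. A $(d\times d)$-matrix $B=sB^*$ defines a form $\langle u,v\rangle=uBv^*$ on row vectors. The \emph{alternating case} is $\sigma=1$, $s=-1$. To \emph{decompose} $B$ is to find an invertible $A$ with
\begin{equation}\label{eq:standard}
 ABA^*=B_1\oplus\cdots\oplus B_m,\qquad
 \text{each $B_i$ of size $1$ or equal to }J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{equation}
Let $\tau(d)$ be the least worst-case number of equality tests made by a deterministic algorithm that decomposes every such $B$.

Let $K$ be the field of central elements fixed by $\sigma$. Let $g$ be the greatest common divisor of the degrees of the nonlinear irreducible polynomials over $K$. Thus $g=0$ for algebraically closed fields, $g=2$ for $\mathbb R$, and $g=1$ for number fields, $p$-adic fields and finite fields.

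\begin{thm}\label{thm:main}
Suppose that $n=[\Delta:K]$ is finite, that $2\neq0$ in $K$, and that $d\geq2$.
\begin{enumerate}[(i)]
\item Let $g=0$, so that $\Delta=K$. For alternating forms $\tau(d)=\binom d2$. For symmetric forms $\binom d2\leq\tau(d)\leq\binom d2+1$, and $\tau(d)=\binom d2+1$ in characteristic $0$. The upper bounds are attained with $O(d^3)$ operations in $\Delta$.
\item Let $g=1$ and let $K$ be infinite. Then $\tau(d)=\lfloor\log_2d\rfloor$ in the alternating case and $\tau(d)=\lceil\log_2d\rceil$ otherwise. These values are attained with $O(d^3)$ operations in $\Delta$.
\item Let $g>1$. Then $\tau(d)=2\log_2d+O(1)$, and $2\log_2d+O(1)$ tests suffice with $d^{O(1)}$ operations in $\Delta$.
\item If $K$ is finite then $\tau(d)=0$.
\end{enumerate}
The implied constants depend only on $\Delta$ and $\sigma$.
\end{thm}

The closest earlier result is that of Wilson \cite[Theorem 1(i)]{Wilson}, who decomposes all these forms by one cubic algorithm and states a count of $\binom d2$ equality tests. That algorithm also inspects diagonal entries, which adds $O(d)$ tests. By part (i), no algorithm valid for every $\Delta$ can lower the stated count, and over $\CC$ the count must in fact be raised by exactly one. By the other parts it can be lowered exponentially whenever $K$ is not algebraically closed. B\"urgisser, Karpinski and Lickteig \cite{BKL} bound the cost of an orthogonal basis from below by that of matrix multiplication, but this says nothing about tests when arithmetic is free. We know of no earlier lower bound on $\tau(d)$, and no earlier logarithmic upper bound over an infinite field.

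Several ideas are borrowed. Bounding tests by a codimension is standard, and it gives the bound $\binom d2$ in (i). The last test requires a separate topological argument. Rootless polynomials of coprime degrees, which drive (ii), are the device behind Roquette's principal ideal theorem \cite{Roquette}. The lower bound in (iii) is an algebraic relative of Smale's cup-length bound on branching \cite{Smale}. It obtains rational points from degrees prime to $p$, as in the Nullstellensatz for $p$-fields \cite[Chapter 4]{Pfister}. Trading many decisions for one binary search goes back to Markov \cite{Markov}. For the relation between symmetric pivots and rank profiles see \cite{DP}.

An algorithm here is a computation tree, one for each $d$; cf.\ \cite[Section 4.4]{BCS}. It starts from the entries of $B$ and constants in $\Delta$. It may add, subtract, multiply, apply $\sigma$, invert a nonzero element, and branch on whether an element is $0$. Each leaf outputs $A$. There are no sign tests. Operations are exact and have unit cost. The methods for (ii) and (iii) evaluate polynomials of very high degree, and we claim nothing about their bit complexity.

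%--------------------
\section{Levels and basic moves}\label{sec:basic}

Let $\HH$ be the $K$-vector space of matrices $B=sB^*$, with its Zariski topology. A function on a subset of $\HH$ is \emph{regular} if its $K$-coordinates are polynomials divided by a polynomial with no zero on that subset. The following lemma underlies both logarithmic lower bounds.

\begin{lem}\label{lem:level}
If an algorithm makes at most $k$ tests, then there is a \emph{level} function $\ell:\HH\to\{0,\dots,2^k-1\}$ such that each set $\{\ell\geq i\}$ is closed and the output $A$ is regular on each set $\{\ell=i\}$.
\end{lem}

\begin{proof}
Record the answers on input $B$ as binary digits, with $1$ for ``zero'' and the first answer most significant. Append $0$'s to reach length $k$, and call the resulting number $\ell(B)$. Inputs of one level follow one path, and every permitted operation preserves regularity.

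Let $X$ be the set of inputs reaching a node. We show that $X\cap\{\ell\geq i\}$ is closed in $X$, working upward from the leaves. At a test, the set $X_1$ of inputs answering ``zero'' is closed in $X$, and its levels exceed those of $X-X_1$. So $X\cap\{\ell\geq i\}$ is either a closed subset of $X_1$, or the union of $X_1$ with a closed subset of $X-X_1$. Both are closed in $X$.
\end{proof}

We shall use two features of \eqref{eq:standard}. Its off-diagonal entries lie in $\{0,\pm1\}$, and the nonzero rows of $AB$ are a basis of the row space of $B$.

An algorithm can extract the $K$-coordinates of an element in $O(1)$ operations. Indeed, every endomorphism of $\Delta$ that is linear over the center has the form $x\mapsto\sum a_ixb_i$. If the center is not $K$, it is $K(\iota)$ with $\iota^\sigma=-\iota$, and a central $z$ has coordinates $(z+z^\sigma)/2$ and $(z-z^\sigma)/(2\iota)$. Let $\nu(\alpha)\in K$ be the determinant of left multiplication by $\alpha\in\Delta$. The Cayley--Hamilton theorem gives $\alpha^\sharp$, polynomial in the coordinates of $\alpha$, with $\alpha^\sharp\alpha=\nu(\alpha)$. Outside the alternating case we fix $\eta\neq0$ with $\eta=s\eta^\sigma$, namely $1$ if $s=1$ and some $\alpha-\alpha^\sigma$ if $s=-1$.

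We use two familiar elimination moves on a basis $e_1,\dots,e_d$ with current Gram matrix $B$. Each costs $O(d^2)$ operations and no tests. An index is \emph{active} until it is retired.

\smallskip\noindent
\texttt{Split}$(i)$, for $B_{ii}\neq0$. Subtract multiples of $e_i$ from the other vectors to make them orthogonal to $e_i$. Retire $i$.

\smallskip\noindent
\texttt{Split}$(i,j)$, for $B_{ii}=0\neq B_{ij}$. From every other $e_k$ subtract a multiple of $e_j$ to make it orthogonal to $e_i$, and then a multiple of $e_i$ to make it orthogonal to $e_j$. Now normalize the plane. Scale $e_i$ so that $B_{ij}=1$, and replace $e_j$ by the isotropic vector $e_j-\frac12B_{jj}e_i$. The block is $J$ if $s=-1$. If $s=1$, pass to the orthogonal pair $e_i\pm e_j$. Retire $i$ and $j$.

\smallskip
Finally, suppose that $K$ is not algebraically closed. Fix a binary form $F(X,Y)$ whose only zero in $K^2$ is the origin, and write $F=XG+YH$ with forms $G,H$. The next routine takes vectors over $K$ and a linear functional $\phi$.

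\smallskip\noindent
\texttt{Gather}$(\phi;z_1,\dots,z_m)$. Set $z=z_1$. For $j=2,\dots,m$ replace $z$ by $G(a,c)z+H(a,c)z_j$, where $a=\phi(z)$ and $c=\phi(z_j)$. Return $z$.

\smallskip\noindent
Each step changes $\phi(z)$ to $F(a,c)$. So the result is a linear combination $z$ of the $z_j$, and $\phi(z)\neq0$ if and only if some $\phi(z_j)\neq0$.

%--------------------
\section{The column method}\label{sec:closed}

In this section $\Delta=K$ is algebraically closed and $N=\binom d2$. The algorithm below is for symmetric forms. In the last column it folds the diagonal tests into the off-diagonal ones.

\medskip\noindent\texttt{DecomposeByColumns}$(B)$:
\begin{enumerate}[(I)]
\item \textbf{[Early columns]} For $j=2,\dots,d-1$, and for each active $i<j$ while $j$ is active, test $B_{ij}$. If it is nonzero, test $B_{ii}$ and apply \texttt{Split}$(i)$ or \texttt{Split}$(i,j)$ accordingly.
\item \textbf{[Last column]} Initially no index is pending. For each active $i<d$ in turn, test $B_{id}$ if no index is pending, and test $B_{pp}B_{id}$ if $p$ is pending. If the value is nonzero, apply \texttt{Split}$(p)$ to the pending index, if there is one, and make $i$ pending.
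\item \textbf{[Last test]} If an index $p$ is pending, test $B_{pp}$ and apply \texttt{Split}$(p)$ or \texttt{Split}$(p,d)$ accordingly.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
\emph{Upper bounds.} When column $j$ begins, the active vectors with indices below $j$ are mutually orthogonal. Given this, either move leaves the entries among the remaining such vectors unchanged, and \texttt{Split}$(i)$ also leaves their entries in column $j$ unchanged. So (I) preserves the property.

In (II), a zero answer while $p$ is pending means $B_{id}=0$, provided that $B_{pp}\neq0$. The next nonzero answer confirms that proviso. If instead (III) finds $B_{pp}=0$, then \texttt{Split}$(p,d)$ retires $d$, and the remaining vectors are already orthogonal. So the algorithm is correct.

Step (I) makes at most $\binom{d-1}2$ off-diagonal tests. Each $i<d$ accounts for at most one more test in (I) and (II), because a diagonal test in (I) retires $i$. With (III) the total is at most $N+1$. For alternating forms, treat column $d$ as in (I), omit the diagonal tests, and order the output so that the planes are consecutive. That takes at most $N$ tests. There are at most $d$ moves in either case.

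\emph{At least $N$ tests.} Follow any algorithm on input $0$. Along this path all values, including the output $A(B)$, are rational functions defined at $0$. Let $f_1,\dots,f_k$ be the tested functions that vanish at $0$. Near $0$, all common zeros of the $f_i$ follow the same path. The map
\[
 B\longmapsto C=A(B)\,B\,A(B)^t
\]
has the invertible differential $B\mapsto A(0)BA(0)^t$ at $0$. So the $N$ entries of $C$ above the diagonal cut out a set of codimension $N$ at $0$. On the common zeros of the $f_i$ near $0$, these entries lie in $\{0,\pm1\}$, and hence vanish. Krull's height theorem gives $k\geq N$.

\emph{One more test.} Let the forms be symmetric and the characteristic $0$, and suppose that $N$ tests suffice. The existence of constants making a given finite tree correct is a first-order statement, so we may take $K=\CC$.

The path of $0$ now has exactly $N$ tests $f_1,\dots,f_N$, all answered ``zero''. Use $C$ as an analytic coordinate near $0$, write $f=f_N$, and let $W$ be the germ $f_1=\cdots=f_{N-1}=0$. On $W\cap\{f=0\}$ the matrix $C$ is diagonal. The inputs in $W\cap\{f\neq0\}$ have used all their tests, so they follow a single path. Hence on that set there is a continuous invertible matrix $T$ with
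\begin{equation}\label{eq:T}
 C=T\diag(D_1,\dots,D_d)\,T^t .
\end{equation}
The continuous vector $D=(D_i)$ is nowhere zero, because $f\neq0$ forces $C\neq0$.

Let $\widetilde W=\{(C,\xi)\in W\times\CC^d:\xi_i^2=C_{ii}\text{ for all }i\}$. It is defined by $N-1+d$ equations in dimension $N+2d$, so its components have dimension at least $d+1$. The map $(\xi,f):\widetilde W\to\CC^{d+1}$ vanishes only at the origin. It therefore has a representative that is a proper finite branched covering of a ball times a disc \cite[Chapter 1]{Chirka}. Fix $\rho>0$ smaller than the radius of the ball. For small $\epsilon\neq0$ define compact subsets of $\widetilde W$ by
\[
 Z=\{f=\epsilon,\ |\xi|\leq\rho\},\qquad \Sigma=\{f=\epsilon,\ |\xi|=\rho\}.
\]
By properness, the off-diagonal entries of $C$ tend to $0$ uniformly on $Z$ as $\epsilon\to0$. On $\Sigma$ we have $\sum C_{ii}\bar\xi_i^{\,2}=\sum|\xi_i|^4\geq\rho^4/d$. So we can fix $\epsilon$ with
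\begin{equation}\label{eq:positive}
 \operatorname{Re}\big(\bar\xi\,C\,\bar\xi^{\,t}\big)>0\quad\text{on }\Sigma .
\end{equation}

The semianalytic pair $(Z,\Sigma)$ is triangulable, and $Z-\Sigma$ is a complex space of pure dimension $d$. Its fundamental class \cite{BH} lies in $H_{2d}(Z,\Sigma)$. Let $[\Sigma]$ be the boundary of this class. For a continuous $\psi:\Sigma\to\CC^d-0$ put
\[
 \deg\psi=\psi_*[\Sigma]\in H_{2d-1}(\CC^d-0)=\mathbb Z .
\]
This degree has the following properties.
\begin{enumerate}[(a)]
\item $\deg\xi$ is the number of sheets of $Z$ over the ball, so it is positive.
\item If $\psi$ extends to a map $Z\to\CC^d-0$, then $\deg\psi=0$.
\item Conjugating all coordinates multiplies the degree by $(-1)^d$, and squaring all coordinates multiplies it by $2^d$.
\item $\deg(\psi T)=\deg\psi$.
\end{enumerate}
For (d), pull back the generator of $H^{2d-1}(\CC^d-0)$ along the action $(\CC^d-0)\times GL_d(\CC)\to\CC^d-0$. By the K\"unneth formula the result is the sum of its restrictions to the two factors. Hence $\deg(\psi T)=\deg\psi+\deg(e_1T)$, and the last term is $0$ by (b).

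Put $y=\bar\xi T$. By (a), (c) and (d), the map $(y_i^2)$ has degree $(-2)^d\deg\xi\neq0$. On the other hand, \eqref{eq:T} and \eqref{eq:positive} give $\operatorname{Re}\sum D_iy_i^2>0$ on $\Sigma$. Also $\sum D_i\bar D_i>0$, so the segment from $(y_i^2)$ to $\bar D$ avoids $0$. Thus $(y_i^2)$ has the same degree as $\bar D$, which is $0$ by (b). This is a contradiction.
\end{proof}

%--------------------
\section{A method without pivot searches}\label{sec:coprime}

Now let $g=1$. Every large integer is a sum of degrees of nonlinear irreducible polynomials. So there are binary forms $F$ and $G$, monic in $X$ and vanishing in $K^2$ only at the origin, with $\deg F=\deg G+1$. By completing squares we arrange that each irreducible quadratic factor of $FG$ has the shape $X^2-\lambda Y^2$. Define $H$ by $F=XG+YH$, and use these forms in \texttt{Gather}. The next two lemmas produce a pivot without searching for one.

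\begin{lem}\label{lem:linear}
From $r_1,\dots,r_m\in K^q$, a fixed sequence of $O(m(m+q))$ additions and multiplications computes $u\in K^m$ with the following property. If some $r_i\neq0$, then $u_1\neq0$ and $\sum u_ir_i\neq0$.
\end{lem}

\begin{proof}
For $m=1$ take $u=1$. Next consider two vectors $r,r'$, not both zero. Apply \texttt{Gather} to the pairs $z_j=(G(r_j,r'_j),H(r_j,r'_j))$ formed from their coordinates, with $\phi$ the first entry. The result $(\alpha,\beta)$ has $\alpha\neq0$. If $r,r'$ are independent, then $\alpha r+\beta r'\neq0$.

Otherwise $r=aw$ and $r'=cw$, with $w\neq0$ and $(a,c)\neq0$. As $G$ and $H$ are homogeneous of the same degree, every $z_j$ is a multiple of $(G(a,c),H(a,c))$. So $(\alpha,\beta)$ is $\lambda$ times that pair for some $\lambda\neq0$, and $\alpha r+\beta r'=\lambda F(a,c)w\neq0$.

For larger $m$, combine $r_2,\dots,r_m$ recursively into $r'$, and then combine $r_1$ with $r'$.
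\end{proof}

\begin{lem}\label{lem:quadratic}
There are polynomials $x,y\in K[a,b,c]$ such that $ax^2+bxy+cy^2\neq0$ at every $(a,b,c)\in K^3$ with $b\neq0$.
\end{lem}

\begin{proof}
Take indeterminates $\alpha_i,\beta_i$ and put
\[
 a=\alpha_1\alpha_2,\qquad b=\alpha_1\beta_2+\alpha_2\beta_1,\qquad c=\beta_1\beta_2,\qquad \theta=\alpha_1\beta_2 .
\]
The module $K[a,b,c]\alpha_1+K[a,b,c]\beta_1$ is closed under multiplication by $\theta$, because $\theta\alpha_1=b\alpha_1-a\beta_1$ and $\theta\beta_1=c\alpha_1$. Each monomial of $F(\alpha_1,\beta_1)G(\alpha_2,\beta_2)$ is $\alpha_1$ or $\beta_1$ times a product of factors from $\{a,c,\theta,b-\theta\}$. Hence
\[
 F(\alpha_1,\beta_1)\,G(\alpha_2,\beta_2)=x\alpha_1+y\beta_1
\]
for some $x,y\in K[a,b,c]$. Exchange the subscripts and multiply the two equations to get
\[
 ax^2+bxy+cy^2=(FG)(\alpha_1,\beta_1)\cdot(FG)(\alpha_2,\beta_2).
\]
Given $a,b,c\in K$ with $b\neq0$, choose matching $\alpha_i,\beta_i$ in the algebraic closure. Each $(\alpha_i,\beta_i)$ is a nontrivial zero of $cX^2-bXY+aY^2$. That form either has linear factors over $K$, or is irreducible with a nonzero middle coefficient. In both cases it is coprime to $FG$, so the product is nonzero.
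\end{proof}

For example, over $\mathbb Q$ take $F=X^3-2Y^3$ and $G=X^2+Y^2$. Then $x=a^2+b^2-ac+2bc$ and $y=2ac-ab-2b^2-2c^2$, and
\[
 ax^2+bxy+cy^2=(a^3-2b^3+4c^3+6abc)\big((a-c)^2+b^2\big).
\]

The algorithm keeps some finished vectors and a working list $e_1,\dots,e_k$ with Gram matrix $B$. Initially the list is the standard basis. We apply Lemma \ref{lem:linear} to vectors over $\Delta$ through their $K$-coordinates. Outside the alternating case, fix a $K$-linear $\phi:\Delta\to K$ with $\phi(\eta)=1$.

\medskip\noindent\texttt{Perp}$(w)$: Let $c_j=\langle e_j,w\rangle$. Apply Lemma \ref{lem:linear} to the $c_j$ to get coefficients $p_j$. Put $p=\sum p_je_j$ and $\delta=\langle p,w\rangle$. Replace the list by the vectors $\nu(\delta)e_j-c_j\delta^\sharp p$ for $2\leq j\leq k$, and update $B$.

\medskip\noindent\texttt{DecomposeBlindly}$(B)$: Let $R=\lfloor d/2\rfloor$ in the alternating case and $R=d-1$ otherwise. Perform $R$ rounds of (I)--(III), saving every state, and then go to (IV).
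\begin{enumerate}[(I)]
\item \textbf{[Find a pair]} Apply Lemma \ref{lem:linear} to the rows of $B$, and let $u$ be the corresponding combination of the $e_j$. Apply it to the elements $\langle u,e_j\rangle$ to get a combination $v$. Put $\gamma=\langle u,v\rangle$.
\item \textbf{[Alternating case]} The \emph{pivot} is $\gamma$. Declare $u,v$ finished. Apply \texttt{Perp}$(u)$ and then \texttt{Perp}$(v)$.
\item \textbf{[Other cases]} Replace $u$ by $\eta\gamma^\sharp u$. Evaluate the polynomials of Lemma \ref{lem:quadratic} at $(\phi\langle u,u\rangle,\,2\nu(\gamma),\,\phi\langle v,v\rangle)$ and put $w=xu+yv$. The \emph{pivot} is $\langle w,w\rangle$. Declare $w$ finished and apply \texttt{Perp}$(w)$.
\item \textbf{[Search]} Find by binary search the number $j\in\{0,\dots,R\}$ of nonzero pivots. Return the finished vectors and the list as they stood after $j$ rounds. In the alternating case, first divide each returned $u$ by its pivot.
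\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
\emph{Upper bound.} Suppose that the list is a basis of a subspace $V$ and that $w$ is not orthogonal to $V$. In \texttt{Perp}$(w)$ we then have $p_1\neq0$ and $\delta\neq0$. So $p,e_2,\dots,e_k$ is a basis of $V$, and the new list is a basis of $V\cap w^\perp$.

If a round starts with $B\neq0$, then $\gamma\neq0$. In (II), $u\in V\cap u^\perp$ is not orthogonal to $v$, so both calls to \texttt{Perp} succeed. In (III), after rescaling, $\langle u,v\rangle=\langle v,u\rangle=\nu(\gamma)\eta$, so $\phi\langle w,w\rangle\neq0$ by Lemma \ref{lem:quadratic}. Thus the round has a nonzero pivot and splits off a nonsingular plane or line. If a round starts with $B=0$, then its pivot and all later pivots are $0$. No error can occur, since the rounds contain no inversions.

So the nonzero pivots form an initial segment. After that segment the list either has zero Gram matrix or has at most one member. The output is therefore a decomposition. Each round costs $O(d^2)$ operations, because \texttt{Perp} changes the list by a scaling and a rank-one update. The only tests are the $\lceil\log_2(R+1)\rceil$ tests of (IV). This number is $\lfloor\log_2d\rfloor$ in the alternating case and $\lceil\log_2d\rceil$ otherwise.

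\emph{Lower bound.} Take any algorithm and its level function $\ell$. Let $B$ have corank $r\geq2$, and let $A$ be the output on $B$. Two rows of $A$ lie in the radical, say rows $1$ and $2$. Define $Y\in\HH$ by $AYA^*=Y_0\oplus0$, where $Y_0=J$ in the alternating case and $Y_0=\left[\begin{smallmatrix}\eta&\eta\\ \eta&\eta\end{smallmatrix}\right]$ otherwise. For $t\in K^\times$, the corank of $B+tY$ is $r-2$ or $r-1$ respectively.

By Lemma \ref{lem:level}, $\ell(B+tY)\leq\ell(B)$ for all but finitely many $t\in K$. Suppose that equality holds for infinitely many $t$. For those $t$ the output is given by one rational function $A(t)$, defined at $0$, with $A(0)=A$. Since the first two rows of $A$ lie in the radical of $B$, the $(1,2)$-entry of $A(t)(B+tY)A(t)^*$ is
\[
 t\,(Y_0)_{12}+O(t^2).
\]
This rational function is not constant, yet it lies in $\{0,\pm1\}$ infinitely often. That is impossible.

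Hence $\ell(B+tY)<\ell(B)$ for some $t\neq0$. Starting from $B=0$ we can repeat this $R$ times, so there are at least $R+1$ levels. Thus $2^{\tau(d)}\geq R+1$.
\end{proof}

%--------------------
\section{The Bruhat method}\label{sec:special}

When $g>1$ the forms $F,G$ of the last section do not exist. Instead we read all the pivot positions from one linear system, and spend tests only on its rank.

\begin{lem}\label{lem:solve}
Let $K$ be a field that is not algebraically closed, and let $T$ be a matrix over $K$. For a given $k$, one test decides whether $T$ has rank at most $k$. Once the rank is known, any consistent system $Tx=b$ can be solved with no tests. Both tasks take polynomially many operations.
\end{lem}

\begin{proof}
By passing to $\left[\begin{smallmatrix}0&T\\T^t&0\end{smallmatrix}\right]$, which doubles the rank, we may assume that $T$ is symmetric, of size $q$ and rank $\rho$. Let $E=\diag(1,z,\dots,z^{q-1})$ and $S=ET$, with $z$ an indeterminate. Mulmuley \cite{Mulmuley} proves that the characteristic polynomial of $S$ has the form $\lambda^{q-\rho}(c+\lambda h(\lambda))$ with $0\neq c\in K[z]$. It can be computed in polynomially many operations without tests or inversions \cite{Berkowitz}. So $\rho\leq k$ says that polynomially many computed elements of $K$ all vanish, and \texttt{Gather} reduces that to one test.

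The eigenvalue $0$ of $S$ has equal algebraic and geometric multiplicities. Therefore $c+Sh(S)$ annihilates the image of $S$, which contains $Eb$. This gives $T(-h(S)Eb)=cb$. Comparing coefficients of $z$ yields pairs $(x_j,c_j)$ over $K$ with $Tx_j=c_jb$ and some $c_j\neq0$. Now \texttt{Gather} produces $(x,a)$ with $Tx=ab$ and $a\neq0$. Return $x/a$.
\end{proof}

\noindent\texttt{DecomposeByBruhat}$(B)$:
\begin{enumerate}[(I)]
\item \textbf{[One rank]} Let $M=\left[\begin{smallmatrix}B&I\\I&0\end{smallmatrix}\right]$. For lower triangular $C$ and upper triangular $D$ in $M_{2d}(\Delta)$, put $T(C,D)=(CM-MD,\ \diag C)$. Find the rank of the $K$-linear map $T$ by binary search.
\item \textbf{[Pivot positions]} For each $i\leq d$ solve $T(C,D)=(0,\epsilon_i)$, where $\epsilon_i$ is the $i$th unit vector. Put $\pi_{ij}=D_{jj}$ for $j\leq d$.
\item \textbf{[Masked elimination]} Visit the pairs $i\leq j$ in lexicographic order. Evaluate the formulas of \texttt{Split}$(i)$ if $i=j$, or of \texttt{Split}$(i,j)$ if $i<j$, inverting $\pi_{ij}B_{ij}+1-\pi_{ij}$ in place of $B_{ij}$. Replace each stored value by $\pi_{ij}(\text{new value})+(1-\pi_{ij})(\text{old value})$. Finally order the vectors so that the planes are consecutive.
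\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii), upper bound]
The matrix $M$ is invertible, so it has a Bruhat factorization $M=L\Pi U$. Here $L$ is invertible lower triangular, $U$ is invertible upper triangular, and $\Pi$ is a permutation matrix. Let $\Pi_{ij}=1$. The $i$th system in (II) has the solution $C=LE_{ii}L^{-1}$, $D=U^{-1}E_{jj}U$. Every solution satisfies
\[
 UDU^{-1}=\Pi^{-1}(L^{-1}CL)\Pi .
\]
Triangular conjugation conjugates each diagonal entry, and so fixes entries $0$ and $1$. Hence $\diag D=\epsilon_j$. Thus $(\pi_{ij})$ is the upper left $(d\times d)$-block of $\Pi$. It is the unique partial permutation matrix whose upper left submatrices have the same ranks as those of $B$.

Consider ordinary elimination with the following rule. Take the first active $i$ and the first $j$ with $B_{ij}\neq0$, and apply the appropriate \texttt{Split}. If row $i$ is zero, retire $i$. Postpone the normalization of planes, which affects no other vector. Then every step adds multiples of earlier vectors to later ones, so the ranks of the upper left submatrices never change. In the end the nonzero entries are the pivots at $(i,j)$ and $(j,i)$, and possibly the entries at $(j,j)$ for the planes. Each of the latter can be cleared by the earlier row $i$. So the pivot positions are exactly those with $\pi_{ij}=1$.

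Step (III) therefore performs this elimination, discards all other moves, and never inverts $0$. The final permutation is a polynomial-time Boolean function of the $\pi_{ij}\in\{0,1\}$, so ring operations compute its matrix without tests. The domain of $T$ has dimension $2nd(2d+1)$. By Lemma \ref{lem:solve}, the algorithm uses $d^{O(1)}$ operations and at most
\[
 \big\lceil\log_2\big(2nd(2d+1)+1\big)\big\rceil=2\log_2d+O(1)
\]
tests.
\end{proof}

In Section \ref{sec:coprime} each drop in rank forced one new level. We now show that when $g>1$ it forces a number of levels proportional to the corank.

\begin{proof}[Proof of Theorem \ref{thm:main}(iii), lower bound]
Let $p$ be a prime dividing $g$. Then $K$ is infinite, and $p$ divides the degree of every proper finite extension of $K$. We need the following consequence.

\smallskip
$(*)$ \emph{A closed subscheme of projective space over $K$, of dimension $k$ and degree prime to $p$, has a $K$-point outside any given closed set of dimension less than $k$.}
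\smallskip

Indeed, some $k$-dimensional component has degree prime to $p$. Cut it properly by a linear space over $K$, of codimension $k$, that misses the given set. By B\'ezout's theorem some point of the intersection has degree prime to $p$, and hence degree $1$.

Take any algorithm, and let $\ell_r$ be the least level of a form of corank $r$, for $r\equiv d\pmod 2$. We prove that
\begin{equation}\label{eq:step}
 \ell_r\geq\ell_{r-2}+\Big\lfloor\frac{m-1}{2n}\Big\rfloor,\qquad r\geq2,\quad m=\lfloor r/2\rfloor .
\end{equation}

\emph{A family of forms.} Let $B=P(B'\oplus0_r)P^*$ have corank $r$, with $P$ and $B'$ invertible. Choose a form $\Phi(v_1,\dots,v_m)$ vanishing in $K^m$ only at the origin. One is obtained from $\Phi=v_1$ by successively replacing $\Phi$ with $F(\Phi,v_j^{\deg\Phi})$. Write $\Phi=\sum v_i\Phi_i$ with forms $\Phi_i$, and let $w=(\Phi_i/\Phi)$, so that $wv^t=1$. Put
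\[
 Y(v)=\begin{bmatrix}0&w^tv\\ s\,v^tw&0\end{bmatrix}\oplus0_{r-2m},\qquad
 B(v,z)=P\big(B'\oplus zY(v)\big)P^* .
\]
The entries have degree $0$ in $v$. So the family is defined on the open set $\Phi\neq0$ of the scheme $\mathbb P^{m-1}\times\mathbb A^1$, and this set contains all $K$-points. Give a $K$-point $(v,z)$ the level of $B(v,z)$. That form is $B$ if $z=0$, and has corank $r-2$ otherwise.

On $\Omega=\{\Phi\neq0,\ z\neq0\}$, the row spaces of $B(v,z)$, regarded over $K$, form a vector bundle $\mathcal E$. The vector $v$ spans $\OO(-1)$, and $w$ spans its dual because $wv^t=1$. Hence, with $h$ the hyperplane class,
\begin{equation}\label{eq:chern}
 \mathcal E\cong\OO^{\oplus n(d-r)}\oplus\OO(-1)^{\oplus n}\oplus\OO(1)^{\oplus n},\qquad
 c_{2n}(\mathcal E)=(-1)^nh^{2n}.
\end{equation}

\emph{Good subvarieties.} Call an integral closed subscheme $W\subseteq\mathbb P^{m-1}\times\mathbb A^1$ \emph{good} if it dominates $\mathbb A^1$ and its generic fiber $W_{K(z)}$ has degree prime to $p$. Such a $W$ is flat over $\mathbb A^1$, so all its fibers have the same dimension $k$ and the same degree \cite[III.9.7, III.9.10]{Hartshorne}. By $(*)$, $W$ has a $K$-point with $z=0$. A proper closed subset of $W$ meets almost all fibers in dimension less than $k$. So $(*)$ also shows that $W(K)$ is dense in $W$, and in particular irreducible.

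Let $\ell(W)$ be the least level on $W(K)$, and let $S_W$ be the set of $K$-points of that level with $z\neq0$. It is the intersection of two nonempty open subsets of $W(K)$, so it is nonempty and irreducible. Therefore
\begin{equation}\label{eq:sandwich}
 \ell_{r-2}\leq\ell(W)\leq\ell(B).
\end{equation}

\emph{Raising the level.} We claim that a good $W$ with fiber dimension $k\geq2n$ contains a good $W'$ with fiber dimension $k-2n$ and $\ell(W')>\ell(W)$.

On $S_W$ the output is $A=A_0/Q$, where $A_0$ and $Q$ are polynomial in the input and $Q\neq0$. At each point of $S_W$, exactly $d-r+2$ rows of $A_0B(v,z)$ are nonzero, and they are a basis of the row space. The set of indices of those rows is locally constant, because nonvanishing is an open condition and their number is fixed. By irreducibility it is constant. Multiply those rows on the left by the members of a $K$-basis of $\Delta$. This gives sections of $\mathcal E$ that form a frame at every point of $S_W$. So $\mathcal E$ is trivial on an open set $U\subseteq W\cap\Omega$ containing $S_W$.

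By \eqref{eq:chern}, the cycle class $h^{2n}\cap[W_{K(z)}]$ restricts to $0$ on $U_{K(z)}$. By the localization sequence for Chow groups \cite[Proposition 1.8]{Fulton}, it is represented by a cycle of dimension $k-2n$ supported on the complement. That cycle has the degree of $W_{K(z)}$, so one of its components has degree prime to $p$. The closure $W'$ of this component is good and misses $U$. The points of $S_{W'}$ have $z\neq0$ and lie in $W(K)-S_W$, so their level exceeds $\ell(W)$. This proves the claim.

The whole space $\mathbb P^{m-1}\times\mathbb A^1$ is good. Starting there, apply the claim $\lfloor(m-1)/(2n)\rfloor$ times. Then \eqref{eq:sandwich} gives \eqref{eq:step}. Summing over $r$,
\[
 2^{\tau(d)}>\ell_d\geq\sum_{m=1}^{\lfloor d/2\rfloor}\Big\lfloor\frac{m-1}{2n}\Big\rfloor=\frac{d^2}{16n}-O(d)
\]
for an optimal algorithm. Hence $\tau(d)\geq2\log_2d-\log_2(16n)-o(1)$.
\end{proof}

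%--------------------
\section{Finite fields and variations}

\begin{proof}[Proof of Theorem \ref{thm:main}(iv)]
Choose a decomposition of each $B$. Every function on a finite-dimensional space over a finite field is a polynomial in the coordinates, so the chosen $A$ can be evaluated without tests.
\end{proof}

When $g=1$, the tests in \texttt{DecomposeBlindly} serve only to locate the rank. If the rank is supplied, step (IV) needs no search. For instance, one sequence of $O(d^3)$ additions, subtractions and multiplications finds an orthogonal basis for every nonsingular symmetric matrix over $\mathbb Q$, with no tests and no inversions.

Theorem \ref{thm:main} leaves open the additive constant in (iii), and the last test in (i) for symmetric forms in odd characteristic. We have not treated characteristic $2$, or division rings of infinite dimension over their centers.

\end{document}
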